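\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Assumption}[Lemma]{Assumption}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\Fb}{\bar F}

\begin{document}
\title{A square root law for the worst case coverage of\\ Generalized Fiducial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Generalized Fiducial Distribution (GFD) of an iid sample changes when the observations are transformed. Pal Majumder and Hannig looked for transformations that improve its coverage in large samples. We ask how much damage a transformation can do at a given sample size. Over one-parameter families with monotone likelihood ratio, we show that the largest error probability of a one-sided fiducial bound with nominal error $\alpha$ is of exact order $\min\{1,\sqrt{n\alpha}\}$ for $n\ge2$. The upper bound $20\sqrt{n\alpha}$ holds for every transformation and every monotone norm in the Jacobian, even if they are chosen after seeing the data. It needs no smoothness of the likelihood, no moments and no common support. We also show that all these GFDs concentrate within R\'enyi divergence $(\log n+O(1))/n$ of the truth, uniformly in the model, and that this radius is exact up to the $O(1)$ term. Monotonicity of the data generating equation alone, which gives exactness for $n=1$, gives no guarantee for $n\ge 2$ under any transformation.
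\end{abstract}

\section{Introduction}

Fisher's original fiducial distribution \cite{Fisher} is built from a single statistic whose law moves monotonically with the parameter. Its quantiles are exact confidence bounds in every such model. Lindley \cite{Lindley} examined what happens when this distribution is updated with further data, and found that agreement with Bayes' theorem is essentially confined to location problems. Generalized Fiducial Inference \cite{H09,H13,HILL} supplies a formula for a whole sample which requires neither a sufficient nor an ancillary statistic. In exchange it gives up exactness and uniqueness.

Exactness can be recovered through group structure \cite{TL}, or through reduction to one dimension \cite[Section 2]{PH}. Otherwise the frequentist theory of the formula is asymptotic and concerns one regular model at a time. Bernstein--von Mises theorems are proved in \cite{H09,H13}, and under local asymptotic normality by Borgert and Hannig \cite{BH}, who assume that the Jacobian converges and has controlled tails. Pal Majumder and Hannig \cite{PH} study the next terms in the expansion of the coverage. Inferential models \cite{ML} reach finite sample validity by a different construction, and Raner \cite{Raner} has recently obtained valid procedures by recalibrating the fiducial density against its sampling law. Neither approach bounds the error of the fiducial quantiles themselves. Martin and Lin \cite{MLin} point out that no non-asymptotic result is available even for uniform families such as $U(\theta,\theta^2)$.

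The aim of this article is to find out how much of Fisher's model-free guarantee remains for $n\ge2$. We determine the worst case error probability up to an absolute factor, for all sample sizes and all levels. To our knowledge this is the first coverage bound for the iid formula that is non-asymptotic and uniform over a general class of models. We begin with the definition.

\subsection{The Choice of Transformation and Norm}

Let $X_1,\dots,X_n$ be iid with jointly measurable density $f(x,\theta)$, distribution function $F(x,\theta)$ and law $P_\theta$. The sample space $\cX$ and the parameter space $\Theta=(\theta_-,\theta_+)$ are open intervals. We write $\theta$ for the true value, $t$ for a running value, and
\[
\Fb=1-F,\qquad g(x,t)=\Big|\frac{\partial F(x,t)}{\partial t}\Big| .
\]
Take the data generating equation (DGE) $X_i=F^{-1}(U_i,\theta)$ and apply a one-to-one map $T$ to both sides. By \cite[Section 1.1]{PH}, the resulting GFD has density proportional to
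\begin{equation}\label{weighted}
\sum_{i=1}^n w(x_i)\,h_i(t),\qquad\text{where}\quad w=|T'|,\quad h_i(t)=g(x_i,t)\prod_{j\ne i}f(x_j,t).
\end{equation}
That paper asks for an ideal $T$. Since the model does not single out a scale of measurement, the opposite question is just as natural: \emph{how wrong can the GFD be made by the choice of $T$?}

There are further choices. Different observations may be transformed differently \cite[Remark 4.1]{PH}. If the $\ell^2$ norm replaces the $\ell^\infty$ norm in the limit that defines the GFD, the sum in \eqref{weighted} becomes a Euclidean norm \cite{HILL}. We treat all of these together. A norm on $\mathbb R^n$ is \emph{monotone} if $\|a\|\le\|b\|$ whenever $|a_i|\le|b_i|$ for all $i$. A \emph{fiducial rule} $\G$ assigns to each sample $\mathbf x$, measurably, a monotone norm $\|\cdot\|_{\mathbf x}$. Its GFD and the corresponding distribution function are
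\begin{equation}\label{gfd}
P^{\G}(dt\mid\mathbf x)\ \propto\ \big\|(h_1(t),\dots,h_n(t))\big\|_{\mathbf x}\,dt,\qquad H^\G(t)=P^\G\big((\theta_-,t]\mid \mathbf x\big).
\end{equation}
The lower confidence bound with nominal error $\alpha$ fails on the event $\{H^\G(\theta)\le\alpha\}$. Monotone norms remain monotone when coordinates are permuted, so we label the observed values in increasing order, $x_1<\dots<x_n$, unless stated otherwise.

\section{Does Anything Survive of Fisher's Exactness?}

The classical setting is the following.

\begin{Assumption}\label{mono}
For every $x\in\cX$ the function $F(x,\cdot)$ is non-increasing and locally absolutely continuous, with limit $1$ at $\theta_-$ and limit $0$ at $\theta_+$.
\end{Assumption}

Under this assumption, for an unordered sample with $x_i$ held fixed, $h_i$ is a probability density in $t$ and the other observations. Hence the normalizing integral in \eqref{gfd} is almost surely finite (compare \cite{H09}). For $n=1$ every rule gives $H^\G(\theta)=1-F(X_1,\theta)$, which is uniform. This is the exactness of \cite[Theorem 2.1]{PH}. It is lost completely with a second observation, and no transformation restores it.

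\begin{Theorem}\label{fail}
Let $n\ge2$ and $\alpha,\delta\in(0,1)$. There are a model satisfying Assumption \ref{mono} and a value $\theta$ such that, with $P_\theta$-probability at least $1-\delta$, we have $H^\G(\theta)\le\alpha$ for every fiducial rule $\G$.
\end{Theorem}

\begin{proof}
Fix an integer $m$ and $\eta\in(0,1)$. Let $J$ be uniform on $\{0,\dots,m-1\}$ and let $Y$ be an independent $U(0,1)$ variable. As the parameter increases, let $X$ run through
\[
c\Big(1+\frac{J+\eta Y}{m}\Big),\ 0<c\le1;\qquad 1+\frac{J+sY}{m},\ \eta\le s\le1;\qquad 1+b+\frac{J+Y}{m},\ b\ge0 .
\]
Assumption \ref{mono} holds with $\cX=(0,\infty)$. Let $\theta$ be the point where the last two pieces meet, so that $P_\theta=U(1,2)$. All the $h_i(t)$ vanish unless every observation lies in the closed support of $P_t$.

Let $C_\eta$ be the closed support at $c=1$. The first piece receives no fiducial mass unless $x_1/x_2\in\{a/a':a,a'\in C_\eta\}$. These compact sets decrease to a finite set as $\eta\downarrow0$. So for each $m$ we can choose $\eta$ such that this event has probability below $\delta/2$.

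Let $y^*$ be the largest of the fractional parts of $mx_1,\dots,mx_n$. On the second piece $h_i$ vanishes unless $s\ge y^*$, the densities are at most $1/s$, and $F(x_i,\cdot)$ changes by at most $1/m$. Thus each $h_i$ has integral at most $m^{-1}(y^*)^{1-n}$ there. On the third piece $h_1=\dots=h_n=1$ for $0<b<x_1-1$. In a monotone norm every coordinate vector has norm at most $\|(1,\dots,1)\|$. Therefore, outside the exceptional event,
\[
\frac{H^\G(\theta)}{1-H^\G(\theta)}\le\frac{n}{m\,(y^*)^{n-1}(x_1-1)}\qquad\text{for all }\G .
\]
The marginal laws of $y^*$ and $x_1$ do not depend on $m$, so it remains to take $m$ large.
\end{proof}

In this example the likelihood collapses while the distribution function hardly moves. The usual strengthening of stochastic monotonicity rules that out.

\begin{Assumption}[Monotone likelihood ratio]\label{mlr}
$f(x,s)f(y,t)\ge f(x,t)f(y,s)$ whenever $x<y$ and $s<t$. The densities may vanish.
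\end{Assumption}

\subsection{Examples}

\begin{enumerate}[(A)]
\item \textbf{Regular families.} Both assumptions hold for the Gamma$(\theta,1)$ family, for log-concave location families, and for the noncentral $t$ family. Every continuous natural exponential family satisfies Assumption \ref{mlr}.

\item \textbf{Moving support.} Both assumptions hold for $U(\theta,\theta^2)$ with $\cX=\Theta=(1,\infty)$. This model lies outside the expansions of \cite{PH}.

\item \textbf{A harmful transformation.} Let $P_t$ be uniform on $(t,t+1)\cap(0,1)$ for $|t|<1$, and let $\theta=0$. Both assumptions hold. Here $h_i(t)=x_i(1+t)^{-n-1}$ for $x_n-1<t<0$, and $h_i(t)=(1-x_i)(1-t)^{-n-1}$ for $0<t<x_1$. So \eqref{weighted} gives
\[
\frac{H^\G(0)}{1-H^\G(0)}=\frac{\sum_i w(x_i)x_i}{\sum_i w(x_i)(1-x_i)}\cdot\frac{x_n^{-n}-1}{(1-x_1)^{-n}-1}.
\]
The second factor and its reciprocal are $O_P(1)$, because $x_n^n$ and $(1-x_1)^n$ are uniform. For $T(x)=x$ the first factor tends to $1$. For $T(x)=x^{-2}$ it is at most $x_1^3(1-x_1)^{-1}\sum_ix_i^{-2}=O_P(1/n)$. After this transformation, the coverage of the lower confidence bound tends to zero at every fixed level.
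\end{enumerate}

Thus the fiducial probability on one side of the truth can be of order $1/n$. The next section shows that it cannot be of smaller order.

\section{Least Favorable Data Generating Equation}

Define the worst case error probability
\[
\Psi_n(\alpha)=\sup P_\theta\big[H^\G(\theta)\le\alpha\big].
\]
The supremum is over all models satisfying Assumptions \ref{mono} and \ref{mlr}, all $\theta$, and all fiducial rules. The reflection $(x,t)\mapsto(-x,-t)$ shows that $\Psi_n(\alpha)$ is also the supremum of $P_\theta[H^\G(\theta)\ge1-\alpha]$. Fisher's argument gives $\Psi_1(\alpha)=\alpha$.

To measure how far the fiducial mass can stray, we use the R\'enyi divergence of order $1/2$,
\[
d(\theta,t)=-2\log\int\sqrt{f(x,\theta)f(x,t)}\,dx .
\]
It dominates the squared Hellinger distance and does not depend on the scales used for $x$ and $t$. With the same supremum as above, put
\[
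\Gamma_n(K)=\sup E_\theta\, P^\G\big(\{t:(n-1)\,d(\theta,t)>\log n+K\}\mid\mathbf X\big).
\]

\subsection{Main Results}

\begin{Theorem}\label{main}
For all $n\ge2$ and $\alpha\in(0,1)$,
\[
\tfrac12\min\{1,\sqrt{n\alpha}\}\ \le\ \Psi_n(\alpha)\ \le\ 20\sqrt{n\alpha}.
\]
Moreover $\Psi_n(\alpha)\ge n\alpha/(1+n\alpha)$. In particular $\Psi_n(\alpha_n)\to0$ if and only if $n\alpha_n\to0$, and $\Psi_n(\alpha_n)\to1$ if $n\alpha_n\to\infty$.
\end{Theorem}

\begin{Theorem}\label{conc}
For all $n\ge2$ and $K\ge0$,
\[
\tfrac18e^{-2K}\ \le\ \Gamma_n(K)\ \le\ 8e^{-K/8}.
\]
In particular $\Gamma_n(K_n)\to0$ if and only if $K_n\to\infty$. Moreover $\Gamma_n(K_n)\to1$ if $K_n\to-\infty$.
\end{Theorem}

So every GFD of the form \eqref{gfd} contracts at the Hellinger rate $\sqrt{(\log n)/n}$, with no condition on the weights. A single adjustment of the level turns all of them into valid confidence procedures and keeps this rate.

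\begin{Corollary}\label{interval}
Let Assumptions \ref{mono} and \ref{mlr} hold. For $n\ge2$ and $\delta\in(0,1)$ set $\alpha=\delta^2/(1600\,n)$ and $C=\{t:\alpha<H^\G(t)<1-\alpha\}$. Then, for every $\theta$ and every fiducial rule,
\[
P_\theta[\theta\in C]\ge1-\delta,\qquad
P_\theta\Big[\sup_{t\in C}d(\theta,t)\le\frac{\log n+8\log(8/(\alpha\delta))}{n-1}\Big]\ge1-\delta .
\]
\end{Corollary}

\begin{remark}
The upper bound in Theorem \ref{main} says nothing at conventional levels such as $\alpha=0.05$. The lower bound shows that for large $n$ no model-free bound can be useful there. The constants $1/2$ and $20$ are not claimed to be optimal.
\end{remark}

The lower bounds are proved in Section \ref{recipe} and the upper bounds in Appendix \ref{proofs}. As in the Bayesian theory of consistency \cite{Schwartz,GGV}, we bound one integral of the likelihood from below and another from above. There the lower bound comes from an assumption on the prior mass. Here we show that the Jacobian provides the required mass automatically (Lemma \ref{left}). The remaining difficulty is that a rule can favor any of the $n$ functions $h_i$, and a union bound over $i$ would lose the correct order. Lemma \ref{right} avoids this by dominating all of them through the values of $g$ at only two points.

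\section{Recipe For Creating a Least Favorable Data Generating Equation}\label{recipe}

All the lower bounds come from one construction.

\begin{enumerate}[(a)]
\item \emph{The model.} Let $\cX=(0,2)$ and $\pi_p=(1-p)\,U(0,1)+p\,U(1,2)$. Fix $q\in(0,1)$ and define three consecutive pieces:
\[
P_t=\begin{cases}U(0,1+t), & -1<t\le0,\\ \pi_t, & 0\le t\le q,\\ \pi_q(\,\cdot\mid X>t-q), & q\le t<q+2.\end{cases}
\]
Assumption \ref{mono} is clear. The density has the form $c(t)\,1\{l(t)<x<r(t)\}\,s(t)^{1\{x\ge1\}}$ with $l,r,s$ non-decreasing. Each factor satisfies the inequality in Assumption \ref{mlr}, and hence so does the product.

\item \emph{The transformation.} Take $w(x)=e^{-mx}$ in \eqref{weighted}, or in its Euclidean version. After division by $w(x_1)$, the unnormalized density differs from $h_1$ by at most $\sum_{i\ge2}e^{-m(x_i-x_1)}h_i$. As $m\to\infty$ the GFD therefore converges in total variation, almost surely, to the distribution $P^*$ with density proportional to $h_1$. Let $H^*$ be its distribution function. By Fatou's lemma $\Psi_n(\alpha)\ge P_\theta[H^*(\theta)<\alpha]$, and $P^*$ may likewise be used to bound $\Gamma_n$ from below.
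\end{enumerate}

On the third piece, $F(x_1,t)$ falls from $F(x_1,q)$ to $0$ as the truncation point rises to $x_1$. During this time $f(x_j,t)\ge f(x_j,q)$ for $j\ge2$. Hence
\begin{equation}\label{third}
\int_q^{q+2}h_1(t)\,dt\ \ge\ F(x_1,q)\prod_{j\ge2}f(x_j,q).
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
First let $n\alpha\le1$. Take $q=1/n$ and $\theta=\sqrt{2\alpha/(en)}$, so that $n\theta<1$. Let $N$ be the number of observations above $1$, and suppose $N\ge1$. Then $h_1=0$ on the first piece.

If $N\le n-1$, then $h_1(t)=x_1(1-t)^{n-1-N}t^N$ on the second piece, and the right side of \eqref{third} is $x_1(1-q)^{n-N}q^N$. Since $(1-q)^{n-1}>1/e$,
\[
\frac{H^*(\theta)}{1-H^*(\theta)}\le\frac{e\,\theta\,(n\theta)^N}{N+1}\le\frac{en\theta^2}{2}=\alpha .
\]
If $N=n$, then $h_1(t)\le t^{n-1}$ on the second piece, and the right side of \eqref{third} is at least $(1-q)q^{n-1}$. The odds are then at most $\theta(n\theta)^{n-1}/(n-1)\le n\theta^2\le\alpha$. In both cases $H^*(\theta)<\alpha$. By concavity of $1-e^{-z}$,
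\[
\Psi_n(\alpha)\ge P_\theta[N\ge1]\ge1-e^{-\sqrt{2n\alpha/e}}\ge\big(1-e^{-\sqrt{2/e}}\big)\sqrt{n\alpha}\ge\tfrac12\sqrt{n\alpha}.
\]

Next let $\alpha$ and $q$ be arbitrary and take $\theta=0$. Then $V=x_n^n$ is uniform on $(0,1)$. The integrals of $h_1/x_1$ over the three pieces are, respectively,
\begin{equation}\label{three}
\int_{x_n}^1c^{-n-1}dc=\frac{V^{-1}-1}{n},\qquad \int_0^q(1-t)^{n-1}dt\le\frac1n,\qquad\text{and at least }(1-q)^n .
\end{equation}
Put $\gamma=n(1-q)^n$. Then $H^*(0)<(V^{-1}-1)/\gamma$, and so $\Psi_n(\alpha)\ge\gamma\alpha/(1+\gamma\alpha)$. Letting $q\downarrow0$ gives $\Psi_n(\alpha)\ge n\alpha/(1+n\alpha)$. This is at least $1/2$ when $n\alpha\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{conc}]
Keep $\theta=0$. For $K>-\log n$ choose $q$ with $(1-q)^{n-1}=e^{-K}/n$. For $t>q$ we have $P_t((0,1))<1-q$, so the Cauchy--Schwarz inequality gives $(n-1)d(0,t)>\log n+K$. By \eqref{three}, the third piece has $P^*$-probability at least $\gamma V/(1+\gamma V)$. Thus
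\[
\Gamma_n(K)\ge E\,\frac{\gamma V}{1+\gamma V},\qquad \gamma=e^{-K}\,(ne^K)^{-1/(n-1)} .
\]
Note that $n^{1/(n-1)}\le2$. If $K\ge0$, then $e^{-2K}/2\le\gamma\le1$, and the expectation is at least $\gamma/4\ge e^{-2K}/8$. If $-\log n<K\le0$, then $\gamma\ge e^{-K}/2$, and the expectation tends to $1$ as $K\to-\infty$. Smaller values of $K$ are covered because $\Gamma_n$ is non-increasing.
\end{proof}

\begin{remark}\label{untransformed}
For increasing $T$ the model of $T(X)$ again satisfies both assumptions. Hence the lower bounds also hold if the suprema are restricted to the default GFD with $w\equiv1$, in either the $\ell^\infty$ or the $\ell^2$ version.
\end{remark}

\begin{remark}
The lower bounds also hold if only positive, real analytic densities are allowed. Extend the model in (a) to all real $t$ by point masses at $t+1$ for $t\le-1$ and at $t-q$ for $t\ge q+2$. Convolve it with the $N(0,\sigma^2)$ density in both $x$ and $t$. The result is positive and analytic and satisfies Assumption \ref{mono}. It satisfies Assumption \ref{mlr} because total positivity of order two is preserved under composition with the Gaussian kernel \cite{Karlin}.

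As $\sigma\downarrow0$, the smoothed $f$ and $g$ converge to the original ones almost everywhere on $\cX\times\Theta$. For an unordered sample with $x_i$ fixed, both the smoothed and the original $h_i$ are probability densities in the remaining variables. By Scheff\'e's lemma they converge in $L^1$. So for fixed $m$ the GFDs converge in total variation, in probability. The sampling laws at $\theta$ also converge in total variation, because $t\mapsto P_t$ is continuous there in that metric. Now let $\sigma\downarrow0$ and then $m\to\infty$.
\end{remark}

\section{Conclusion and Open questions}

Under monotone likelihood ratio, the non-uniqueness of the GFD has a limited cost, which we have identified up to constants. An error probability $\alpha$ can be inflated to order $\sqrt{n\alpha}$, and the fiducial mass can be moved to divergence $(\log n)/n$ from the truth. No coordinatewise transformation or monotone norm does worse. Three problems remain.

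\begin{enumerate}
\item \textbf{Exact constants.} We do not know $\Psi_n$ exactly, even for $n=2$.
\item \textbf{The minimax rule.} By Remark \ref{untransformed} the default rule has the worst possible order. How small can the worst case error be made by weights that depend on both the model and the data?
\item \textbf{Several parameters.} The Jacobian is then built from determinants. We do not know which order structure should replace Assumption \ref{mlr}.
\end{enumerate}

\appendix

\section{Consequences of the Assumptions}

From now on Assumptions \ref{mono} and \ref{mlr} hold, $n\ge2$, and $\theta$ is fixed. Let $s<t$, and let the set $I$ lie to the left of the set $J$. Integrating Assumption \ref{mlr} gives
\begin{equation}\label{sets}
P_t(I)P_s(J)\le P_s(I)P_t(J).
\end{equation}
The same holds when $I$ or $J$ is a single point and its probability is replaced by the density at that point. In particular, for $x<y$,
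\begin{equation}\label{cdf}
F(x,t)F(y,s)\le F(x,s)F(y,t),\qquad \Fb(x,t)\Fb(y,s)\le\Fb(x,s)\Fb(y,t).
\end{equation}
Both are equalities at $t=s$. Differentiating there, and using $g=-\partial_tF$, we get for almost every $t$
\begin{equation}\label{flux}
g(y,t)F(x,t)\le g(x,t)F(y,t),\qquad g(x,t)\Fb(y,t)\le g(y,t)\Fb(x,t).
\end{equation}
The second inequalities in \eqref{cdf} and \eqref{flux} combine to
\begin{equation}\label{hazard}
\frac{g(x,t)}{\Fb(x,\theta)}\le\frac{g(y,t)}{\Fb(y,\theta)}\qquad\text{for a.e. }t>\theta,\quad\text{if }x\le y\text{ and }\Fb(y,\theta)>0 .
\end{equation}

On $\cX_\theta=\{x:f(x,\theta)>0\}$ let $\lambda(x,t)=f(x,t)/f(x,\theta)$. This is non-decreasing in $x$ for $t>\theta$ and non-increasing in $x$ for $t<\theta$. The next lemma allows us to restart the likelihood ratio at any $\tau\ge\theta$.

\begin{Lemma}\label{restart}
Let $\theta\le\tau<t$. Put $\mu(x,t)=f(x,t)/f(x,\tau)$ if $f(x,\tau)>0$, and $\mu(x,t)=0$ otherwise. Then $\lambda(x,t)=\lambda(x,\tau)\mu(x,t)$ on $\cX_\theta$, and $\mu(x,t)\Fb(x,\tau)\le\Fb(x,t)$. Moreover, for every interval $I$ with $P_\theta(I)>0$ and $P_\tau(I)>0$,
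\[
E_\theta[\mu(X,t)\mid X\in I]\le P_t(I)/P_\tau(I).
\]
\end{Lemma}

\begin{proof}
Suppose $f(x,\theta)>0=f(x,\tau)$. By Assumption \ref{mlr}, $f(\cdot,\tau)$ vanishes to the left of $x$. So $f(y,\tau)>0$ for some $y>x$, and Assumption \ref{mlr} for the pair $\tau<t$ forces $f(x,t)=0$. This proves the factorization. It also shows that $\mu(\cdot,t)$ is non-decreasing on $\{f(\cdot,\theta)+f(\cdot,\tau)>0\}$. The second claim is \eqref{sets} for the point $x$ and the half-line to its right. Finally, by \eqref{sets}, $P_\theta(\cdot\mid I)$ is stochastically smaller than $P_\tau(\cdot\mid I)$. Hence the conditional mean is at most $E_\tau[\mu(X,t)\mid X\in I]\le P_t(I)/P_\tau(I)$.
\end{proof}

\section{Proofs}\label{proofs}

Almost surely all $x_i$ lie in $\cX_\theta$, and the uniform order statistics $u_i=F(x_i,\theta)$ satisfy $0<u_1<\dots<u_n<1$. Write $\lambda_i(t)=\lambda(x_i,t)$ and
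\[
k_i(t)=g(x_i,t)\prod_{j\ne i}\lambda_j(t),\qquad A_i=\int_{\theta_-}^\theta k_i(t)\,dt,\qquad L(t)=\prod_{j=2}^n\lambda_j(t),\qquad Z=\max_{2\le j\le n}\frac{n+1-j}{1-u_j}.
\]
Each $k_i$ is a positive multiple of $h_i$, with a factor that does not involve $t$. Therefore every GFD \eqref{gfd} has density proportional to $\|k(t)\|$ for some monotone norm that depends on the sample and on $\theta$, but not on $t$.

We first prove two deterministic lemmas, one for each side of $\theta$. Proposition \ref{master} then combines them into a tail bound that does not involve the norm.

\begin{Lemma}\label{left}
For every $i$,
\[
\frac1{A_i}\le2\Big(\frac{n-1}{1-u_i}+\frac{Z}{u_i}\Big).
\]
In particular the normalizing integral in \eqref{gfd} is positive.
\end{Lemma}

\begin{proof}
Fix $t<\theta$ and let $\Delta=F(x_i,t)-u_i\in[0,1-u_i]$. By \eqref{sets},
\begin{equation}\label{sandwich}
1-\frac{\Delta}{1-u_i}\le\lambda_i(t)\le1+\frac{\Delta}{u_i}.
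\end{equation}
Since $\lambda(\cdot,t)$ is non-increasing, $(1-\lambda_j(t))_+\le\Delta/(1-u_i)$ for each $j<i$.

Now consider $j>i$. By Assumption \ref{mlr}, $f(\cdot,t)$ vanishes at the points to the right of $x_i$ that are outside $\cX_\theta$. Hence $\int_{x>x_i}(1-\lambda)\,dP_\theta=\Delta$. By \eqref{sandwich}, $\int_{x>x_i}(\lambda-1)_+\,dP_\theta\le(1-u_i)\Delta/u_i$. Adding the two,
\[
\int_{x>x_i}\big(1-\lambda(x,t)\big)_+\,dP_\theta(x)\le\frac{\Delta}{u_i}.
\]
Put $e_i=0$ and $e_j=(1-\lambda_j(t))_+$ for $j>i$. This sequence is non-decreasing, and the step function $\sum_{j>i}(e_j-e_{j-1})1\{x\ge x_j\}$ lies below the last integrand. Summation by parts gives
\[
\sum_{j>i}e_j=\sum_{j>i}(e_j-e_{j-1})(n+1-j)\le Z\sum_{j>i}(e_j-e_{j-1})(1-u_j)\le\frac{Z\Delta}{u_i}.
\]
With $\kappa=(n-1)/(1-u_i)+Z/u_i$ we conclude that
\[
\prod_{j\ne i}\lambda_j(t)\ge1-\sum_{j\ne i}\big(1-\lambda_j(t)\big)_+\ge1-\kappa\Delta .
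\]
By Assumption \ref{mono}, $\Delta$ is an absolutely continuous function of $t$ with derivative $-g(x_i,t)$. It decreases from $1-u_i$ to $0$ on $(\theta_-,\theta]$. Since $\kappa\ge1/(1-u_i)$,
\[
A_i\ge\int_0^{1-u_i}(1-\kappa\Delta)_+\,d\Delta=\frac1{2\kappa}.\qedhere
\]
\end{proof}

Let $y$ be the quantile of $P_\theta$ of order $1-(1-u_1)^2$. It is a function of $x_1$ alone, it exceeds $x_1$, and $P_\theta((x_1,y])=u_1(1-u_1)$.

\begin{Lemma}\label{right}
For almost every $t>\theta$ and every $i$,
\[
\frac{k_i(t)}{1-u_i}\le\frac{g(x_n,t)}{1-u_n}\,L(t),\qquad \frac{k_i(t)}{u_i}\le\frac{g(y,t)}{u_1(1-u_1)}\,L(t).
\]
\end{Lemma}

\begin{proof}
Since $\lambda_1(t)\le\lambda_i(t)$, we have $k_i(t)\le g(x_i,t)L(t)$. The first inequality now follows from \eqref{hazard}.

For the second, suppose first that $x_i\le y$. Then \eqref{hazard} gives
\[
g(x_i,t)\le g(y,t)\frac{1-u_i}{(1-u_1)^2}\le\frac{g(y,t)}{1-u_1},
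\]
and we finish with $u_i\ge u_1$. Suppose next that $x_i>y$, so that $i\ge2$. By \eqref{sets},
\[
u_1(1-u_1)\lambda_1(t)\le P_t((x_1,y])\le F(y,t)\qquad\text{and}\qquad F(x_i,t)\le u_i\lambda_i(t).
\]
Together with \eqref{flux} these give
\[
u_1(1-u_1)\,g(x_i,t)\lambda_1(t)\le g(x_i,t)F(y,t)\le g(y,t)F(x_i,t)\le u_i\,g(y,t)\lambda_i(t).
\]
Multiply by $\prod_{j\ne1,i}\lambda_j(t)$.
\end{proof}

For $\tau\ge\theta$ define
\[
\Omega(\tau)=\int_\tau^{\theta_+}\max_i\frac{k_i(t)}{A_i}\,dt ,
\]
and let $A=(A_1,\dots,A_n)$. For a monotone norm, $\|k(t)\|\le\|A\|\max_ik_i(t)/A_i$. The triangle inequality gives $\|A\|\le\int_{\theta_-}^\theta\|k(t)\|\,dt$. Therefore
\begin{equation}\label{odds}
1-H^\G(\tau)\le\Omega(\tau)\,H^\G(\theta)\qquad\text{simultaneously for all fiducial rules }\G .
\end{equation}

\begin{Proposition}\label{master}
For each $\tau\ge\theta$ there is a random variable $W$ such that $\Omega(\tau)\le L(\tau)\,W$ almost surely and
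\[
P_\theta[W\ge a]\le8(1+\sqrt2)\sqrt{n/a}\qquad\text{for all }a>0 .
\]
\end{Proposition}

\begin{proof}
Let $M(t)=\prod_{j\ge2}\mu(x_j,t)$, so that $L(t)=L(\tau)M(t)$ for $t>\tau$ by Lemma \ref{restart}. Lemmas \ref{left} and \ref{right} give $\Omega(\tau)\le L(\tau)W$ with $W=2(S_1+ZS_2)$, where
\[
S_1=\frac{n-1}{1-u_n}\int_\tau^{\theta_+}M(t)g(x_n,t)\,dt,\qquad S_2=\frac1{u_1(1-u_1)}\int_\tau^{\theta_+}M(t)g(y,t)\,dt .
\]

\textbf{Step 1: the tail of $S_1$.} Condition on $(x_1,x_n)$ and put $I=(x_1,x_n)$, $r=u_n-u_1$ and $b=1-u_n$. The other $n-2$ observations form an ordered iid sample from $P_\theta(\cdot\mid I)$. If $F(x_n,\tau)=0$, then $S_1=0$. Otherwise let
\[
p(t)=u_nF(x_n,t)/F(x_n,\tau),
\]
which decreases from $u_n$ to $0$ on $[\tau,\theta_+)$. By \eqref{cdf}, $P_\tau(I)\ge F(x_n,\tau)\,r/u_n$. Using also $F(x_n,\tau)\le u_n$, we obtain
\[
\frac{P_t(I)}{P_\tau(I)}\le\frac{p(t)}r,\qquad
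\frac{\Fb(x_n,t)}{\Fb(x_n,\tau)}\le1+\frac{u_n-p(t)}b=\frac{1-p(t)}b,\qquad g(x_n,t)\le-p'(t).
\]
Lemma \ref{restart} and Tonelli's theorem now give
\[
E_\theta[S_1\mid x_1,x_n]\le\frac{n-1}{b^2r^{n-2}}\int_0^1p^{n-2}(1-p)\,dp=\frac1{n\,b^2r^{n-2}}.
\]
The pair $(r,b)$ has density $n(n-1)r^{n-2}$ on $\{r,b>0,\ r+b<1\}$. Apply Markov's inequality conditionally, and use $\int_0^\infty\min\{c,c'/b^2\}\,db=2\sqrt{cc'}$. This yields
\begin{equation}\label{tail1}
P_\theta[S_1\ge a]\le n(n-1)\int_0^1\!\!\int_0^\infty\min\Big\{r^{n-2},\frac1{nab^2}\Big\}\,db\,dr=4\Big(1-\frac1n\Big)\sqrt{\frac na}.
\end{equation}

\textbf{Step 2: the tail of $ZS_2$.} Condition on $x_1$ and put $v=1-u_1$. The other $n-1$ observations form an ordered iid sample from $P_\theta(\cdot\mid X>x_1)$, and $y$ is fixed. Since $\Fb(x_1,\tau)\ge v$, Lemma \ref{restart} gives $E_\theta[M(t)\mid x_1]\le v^{1-n}$. Also $\int_\tau^{\theta_+}g(y,t)\,dt=F(y,\tau)\le1-v^2$. Hence
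\[
E_\theta[S_2\mid x_1]\le(1+v)\,v^{-n}.
\]
For $Z$ we use the theorem of Daniels \cite{Daniels}, also known from Simes \cite{Simes}: if $V_{(1)}<\dots<V_{(N)}$ are the order statistics of $N$ iid $U(0,1)$ variables, then $\min_kNV_{(k)}/k$ is $U(0,1)$. Applied to the variables $(1-u_j)/v$, $j\ge2$, it gives $P_\theta[Z\ge z\mid x_1]\le(n-1)/(vz)$. Therefore
\[
P_\theta[ZS_2\ge a\mid x_1]\le\inf_{z>0}\Big\{\frac{n-1}{vz}+\frac{z(1+v)}{a\,v^{n}}\Big\}=2\sqrt{\frac{(n-1)(1+v)}{a\,v^{n+1}}}.
\]
The density of $v$ is $nv^{n-1}$. Jensen's inequality for the Beta$(\frac{n-1}2,1)$ law, whose mean is $\frac{n-1}{n+1}$, shows that
\[
\int_0^1nv^{(n-3)/2}\sqrt{1+v}\,dv\le\frac{2n}{n-1}\sqrt{\frac{2n}{n+1}}.
\]
Consequently
\begin{equation}\label{tail2}
P_\theta[ZS_2\ge a]\le4\sqrt{\frac{2n^2}{n^2-1}}\sqrt{\frac na}\le4\Big(\sqrt2+\frac1n\Big)\sqrt{\frac na}.
\end{equation}

\textbf{Step 3.} If $W\ge a$, then $S_1\ge a/4$ or $ZS_2\ge a/4$. Add \eqref{tail1} and \eqref{tail2}, each taken at $a/4$.
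\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
We may assume $\alpha<1/800$, since otherwise $20\sqrt{n\alpha}\ge1$. Take $\tau=\theta$, so that $L(\tau)=1$. By \eqref{odds}, $H^\G(\theta)\le\alpha$ implies $W\ge(1-\alpha)/\alpha$. By Proposition \ref{master}, this event has probability at most
\[
8(1+\sqrt2)\sqrt{\frac{n\alpha}{1-\alpha}}\le20\sqrt{n\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{conc}]
Fix $\tau>\theta$. On ordered tuples, $(x_2,\dots,x_n)$ has density $n!\,u_2\prod_{j\ge2}f(x_j,\theta)$. Hence
\[
E_\theta\frac{L(\tau)^{1/2}}{nu_2}=\Big(\int\sqrt{f(x,\theta)f(x,\tau)}\,dx\Big)^{n-1}=e^{-(n-1)d(\theta,\tau)/2}.
\]
Since $E_\theta[nu_2]<2$, the Cauchy--Schwarz inequality gives $E_\theta L(\tau)^{1/4}\le\sqrt2\,e^{-(n-1)d(\theta,\tau)/4}$. By Proposition \ref{master},
\[
E_\theta W^{1/4}\le\int_0^\infty\min\{1,20\sqrt n/s^2\}\,ds=2\sqrt{20}\,n^{1/4}.
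\]
Now $\min\{1,z\}\le z^{1/8}$, so a second application of Cauchy--Schwarz yields
\begin{equation}\label{local}
E_\theta\min\{1,\Omega(\tau)\}\le\big(E_\theta L(\tau)^{1/4}\,E_\theta W^{1/4}\big)^{1/2}\le4\big(n\,e^{-(n-1)d(\theta,\tau)}\big)^{1/8}.
\end{equation}
Let $B=\{t>\theta:(n-1)d(\theta,t)>\log n+K\}$. If $B$ is not empty, let $\tau$ decrease to $\tau_0=\inf B$ within $B$. By \eqref{odds}, \eqref{local} and monotone convergence,
\begin{equation}\label{onesided}
E_\theta P^\G(B\mid\mathbf X)\le E_\theta\big[1-H^\G(\tau_0)\big]\le4e^{-K/8}.
\end{equation}
Reflection gives the same bound for the part of the set to the left of $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{interval}]
Theorem \ref{main}, applied to both tails, gives $P_\theta[\theta\notin C]\le40\sqrt{n\alpha}=\delta$. Now take $K=8\log(8/(\alpha\delta))$. If $C$ meets the set $B$ of the previous proof, then $1-H^\G(\tau_0)>\alpha$. By \eqref{onesided} and Markov's inequality, this has probability at most $4e^{-K/8}/\alpha=\delta/2$. The same holds to the left of $\theta$.
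\end{proof}

\end{document}
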